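# The Exact Geometric Convergence Rate of the Primal-Dual Method of Multipliers

Claude

*Autonomous unpublished manuscript*

*Abstract*—Sherson, Heusdens and Kleijn bounded the geometric convergence factor of the primal-dual method of multipliers (PDMM) for strongly convex and smooth costs in terms of a condition number $\kappa$ and a Friedrichs angle $\theta$. We replace this bound by a closed-form factor and show when it is the exact worst case over all such costs. On consensus networks with $N$ nodes of equal weighted degree, it is exact for every step size once $\sqrt\kappa\ge(\sqrt2/\pi)\ln N+O(1)$. This threshold is sharp up to the $O(1)$ term: below it, one non-quadratic cost can make PDMM slower than it is on any quadratic problem. For arbitrary edge constraints and every $\kappa>1$ we obtain a guarantee that is never worse than the earlier one and that approaches the closed form exponentially fast in $\kappa$. The resulting step size raises the guaranteed decay exponent from about $(1-\cos\theta)/\sqrt\kappa$ to $(1+O(1/\kappa))\sqrt{(1-\cos\theta)/\kappa}$, which is best possible.

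## I. INTRODUCTION

Many signal processing tasks over networks amount to minimising a sum of local convex costs under linear constraints between neighbours. The primal-dual method of multipliers (PDMM) of Zhang and Heusdens [2] solves such problems with one local minimisation and one exchange of messages per iteration. Its convergence rate therefore determines its communication cost.

Sherson, Heusdens and Kleijn [1] identified PDMM with Peaceman-Rachford splitting on a lifted dual problem. The tight contraction factor of Giselsson and Boyd [3] does not apply to that problem, whose constraint matrix lacks full row rank. For strongly convex and smooth costs, the main theorem of [1] instead gives a factor $\gamma_S$ that depends on a condition number $\kappa$ and a Friedrichs angle $\theta$. At the step size $\rho_S$ that minimises $\gamma_S$, the guaranteed decay per iteration is about $(1-\cos\theta)/\sqrt\kappa$. In consensus problems, $1-\cos\theta$ is a spectral gap of the graph.

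More is known about the related alternating direction method of multipliers (ADMM). Global bounds that involve the graph spectrum are given in [4], [5] and [6], the last of which adapts the approach of [3] to consensus. Exact rates are known for particular quadratic problems [7], [8] and, asymptotically, for a given cost that is twice differentiable at the solution [9]. For first-order methods, the optimal number of communication rounds scales as the square root of the condition number divided by the spectral gap [10], so this order is not in itself new. Exact worst-case rates over the whole function class have recently been studied for gradient tracking [11], Nesterov's method [12] and the heavy-ball method [13]. We know of no such result for PDMM.

In this paper we give a closed-form factor $\gamma_0$ and show that the validity of this factor for non-quadratic costs is governed by a sum over all the distinct principal angles of the network. If the sum is small, $\gamma_0$ holds for all strongly convex and smooth costs. It is attained on every balanced network, a class that includes consensus on regular graphs. If the part of the sum seen by one node is large, $\gamma_0$ fails at large step sizes. We also prove a bound close to $\gamma_0$ that needs no spectral condition. It follows that, on balanced networks, $\gamma_S$ is exact for $\rho\le\rho_S$. For $\theta<\pi/2$ it is strictly pessimistic at every $\rho>\rho_S$, and this is the range in which the minimiser of $\gamma_0$ lies.

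The upper bounds use Zames-Falb multipliers [14]. These were brought into the analysis of optimisation methods in [15], and their exponentially weighted forms are due to [16], [17], [18]. The lower bound uses multiplier duality [19] and convex interpolation [20] along mixtures of planar spirals, as do Pokutta and Stellato [12]. The new ingredients are multipliers with exactly prescribed phase at every resonance of the network, and a matching limit on how many resonances can be treated in this way.

Sec. II and III fix notation and tools. Sec. IV writes PDMM as a feedback system, and Sec. V gives a first global bound and the rate for quadratic costs. Sec. VI contains the main theorem, its proof and the choice of step size. Sec. VII treats consensus networks and Sec. VIII concludes.

## II. NOMENCLATURE

All vector spaces of iterates are finite dimensional and carry the Euclidean norm. We write $\mathrm{ran}(\mathbf C)$ for the range of a matrix, $\Pi_{\mathcal U}$ for the orthogonal projection onto a subspace $\mathcal U$, and $f^*$ for the Fenchel conjugate of $f$. The superscripts $H$ and $\dagger$ denote the conjugate transpose and the pseudo-inverse, and $*$ between sequences denotes convolution. The imaginary unit is $\mathrm i$, and $s=\alpha+\mathrm i\omega$ with $\alpha>0$. For a finitely supported sequence we put $\hat{\mathbf q}(\omega)=\sum_k\mathbf q_ke^{sk}$. The letter $K$ denotes constants that may change between lines.

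## III. BACKGROUND

**Definition III.1.** *Function class: $\mathcal F(a,b)$ is the set of differentiable $f$ for which $f-\frac a2\|\cdot\|^2$ and $\frac b2\|\cdot\|^2-f$ are convex.*

We use the following standard facts [21], for $0<a\le b$.

- If $f\in\mathcal F(a,b)$, then $f^*\in\mathcal F(1/b,1/a)$ and $\nabla f^*=(\nabla f)^{-1}$.
- If also $\nabla f(\mathbf 0)=\mathbf 0$ and $\mathbf g=\nabla f(\mathbf u)$, then $\langle\mathbf u,\mathbf g\rangle\ge\max\{a\|\mathbf u\|^2,\|\mathbf g\|^2/b\}$.
- For a finite convex $\varphi$, the Moreau envelope $\min_{\mathbf q}\{\varphi(\mathbf q)+\frac12\|\cdot-\mathbf q\|^2\}$ lies in $\mathcal F(0,1)$. Its gradient at $\mathbf q+\mathbf p$ is $\mathbf p$ whenever $\mathbf p\in\partial\varphi(\mathbf q)$.

**Definition III.2.** *Principal angles: For subspaces $\mathcal U,\mathcal U'$ of equal dimension, these are the $\vartheta\in[0,\pi/2]$ for which $\cos^2\vartheta$ is an eigenvalue of $\Pi_{\mathcal U}\Pi_{\mathcal U'}$ on $\mathcal U$. The smallest nonzero one is the Friedrichs angle.*

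**Definition III.3.** *Multipliers: $\mathcal Z_\alpha$ is the set of functions*

$$Z(\omega)=1-\sum_{n\ne0}a_ne^{\mathrm in\omega},\qquad a_n\ge0,\quad \sum_na_ne^{\alpha n}\le1,\quad\sum_na_ne^{-\alpha n}\le1 .$$

For real $\omega$ we write $Z=X+\mathrm iY$. Since $\sum a_n\cosh\alpha n\le1$, we have $X\ge1-\operatorname{sech}\alpha>0$. Since $a_n\le e^{-\alpha|n|}$, the convex set $\mathcal Z_\alpha$ is compact under uniform convergence on $\mathbb R$. The next inequality is known [17], [18], and its proof is included for completeness.

**Lemma III.1.** *Let $\varphi$ be convex and differentiable with $\nabla\varphi(\mathbf 0)=\mathbf 0$. Let $(\mathbf q_k)$ be finitely supported and $\mathbf p_k=\nabla\varphi(\mathbf q_k)$. Then $\int_{-\pi}^\pi\operatorname{Re}[Z\hat{\mathbf q}^H\hat{\mathbf p}]\,d\omega\ge0$ for all $Z\in\mathcal Z_\alpha$.*

*Proof.* Normalise $\varphi(\mathbf 0)=0$, so that $\varphi,\varphi^*\ge0$. The integral divided by $2\pi$ equals

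$$\sum_ke^{2\alpha k}\langle\mathbf p_k,\mathbf q_k\rangle-\sum_{k,n}a_ne^{\alpha(2k+n)}\langle\mathbf p_k,\mathbf q_{k+n}\rangle .$$

By the Fenchel-Young inequality and the two constraints on $(a_n)$, the second sum is at most $\sum_ke^{2\alpha k}(\varphi^*(\mathbf p_k)+\varphi(\mathbf q_k))$. This equals the first sum. $\square$

## IV. THE PRIMAL-DUAL METHOD OF MULTIPLIERS AS A FEEDBACK SYSTEM

### A. Problem and Algorithm

On an undirected graph with node set $V$ and edge set $E$, consider the feasible problem

$$\min_{\mathbf x}\ f(\mathbf x)=\sum_{i\in V}f_i(\mathbf x_i)\quad\text{s.t.}\quad\mathbf A_{i|j}\mathbf x_i+\mathbf A_{j|i}\mathbf x_j=\mathbf b_{ij}\quad\forall(i,j)\in E,\tag{1}$$

where $f_i\in\mathcal F(\mu,\beta)$ and $\mu>0$. We use the notation of [1]. The vectors $\mathbf{Cx}$ and $\mathbf d$ have one block for each directed edge $i|j$, equal to $\mathbf A_{i|j}\mathbf x_i$ and $\mathbf b_{ij}/2$ respectively. The symmetric permutation $\mathbf P$ exchanges blocks $i|j$ and $j|i$. The constraints become $(\mathbf I+\mathbf P)(\mathbf{Cx}-\mathbf d)=\mathbf 0$, and PDMM with step size $\rho>0$ is

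$$\begin{aligned}\mathbf x^{(k+1)}&=\arg\min_{\mathbf x}\Big(f(\mathbf x)-\langle\mathbf C^T\mathbf z^{(k)},\mathbf x\rangle+\tfrac\rho2\|\mathbf{Cx}-\mathbf d\|^2\Big),\\ \boldsymbol\lambda^{(k+1)}&=\mathbf z^{(k)}-\rho(\mathbf{Cx}^{(k+1)}-\mathbf d),\\ \mathbf z^{(k+1)}&=\mathbf P(2\boldsymbol\lambda^{(k+1)}-\mathbf z^{(k)}).\end{aligned}\tag{2}$$

Let $\sigma_{\max}$ and $\sigma_{\min}$ be the largest and the smallest nonzero singular values of $\mathbf C$, and put

$$m=\frac{\mu}{\rho\sigma_{\max}^2},\qquad M=\frac{\beta}{\rho\sigma_{\min}^2},\qquad\kappa=\frac Mm .\tag{3}$$

Let $\mathcal U=\mathrm{ran}(\mathbf C)$, $\Pi=\Pi_{\mathcal U}$ and $\mathcal V=\mathcal U+\mathbf P\mathcal U$. The space $\mathcal U$ is the orthogonal sum of the subspaces $\mathcal U_i$ spanned by the columns of the individual nodes. Let $\Theta$ be the set of *distinct* nonzero principal angles between $\mathcal U$ and $\mathbf P\mathcal U$. We assume that $\kappa>1$ and $\Theta\ne\emptyset$, and write

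$$\theta=\min\Theta,\qquad c=\cos\theta .$$

A *network* is a graph together with its matrices $\mathbf A_{i|j}$. It is *balanced* if $\mathbf C^T\mathbf C$ is a multiple of the identity. An *instance* on a network is any problem (1) with constraint matrices $\mathbf A_{i|j}\otimes\mathbf I_r$ for some $r\ge1$. In consensus problems $r$ is the dimension of the decision variable. The quantities $m$, $M$ and $\Theta$ do not depend on $r$.

### B. The Error Recursion

Let $\mathbf x^*$ solve (1). The optimality conditions provide $\boldsymbol\lambda^*=\mathbf P\boldsymbol\lambda^*$ with $\mathbf C^T\boldsymbol\lambda^*=\nabla f(\mathbf x^*)$. Then $\mathbf z^*=\boldsymbol\lambda^*+\rho(\mathbf{Cx}^*-\mathbf d)$ is a fixed point of (2). Define

$$\mathbf e_k=\Pi_{\mathcal V}(\mathbf z^{(k)}-\mathbf z^*),\quad\mathbf u_k=\rho\mathbf C(\mathbf x^{(k+1)}-\mathbf x^*),\quad\mathbf g_k=\Pi(\boldsymbol\lambda^{(k+1)}-\boldsymbol\lambda^*).$$

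Here $\|\mathbf e_k\|^2$ is the auxiliary error of [1].

**Lemma IV.1.** *For each instance there is $\phi\in\mathcal F(m,M)$ on $\mathcal U$, with $\nabla\phi(\mathbf 0)=\mathbf 0$, such that*

$$\mathbf e_{k+1}=\mathbf P(\mathbf e_k-2\mathbf u_k),\qquad\Pi\mathbf e_k=\mathbf u_k+\mathbf g_k,\qquad\mathbf g_k=\nabla\phi(\mathbf u_k),\tag{4}$$

$$\|\mathbf x^{(k+1)}-\mathbf x^*\|\le\frac{\sigma_{\max}}\mu\|\mathbf e_k\|.\tag{5}$$

*Conversely, let the network be balanced and let $\phi$ be such a function that is separable over the $\mathcal U_i$. Then every solution of (4) with $\mathbf e_k\in\mathcal V$ arises from an instance.*

*Proof.* Subtract the fixed-point equations from (2). As $\mathcal V$ is invariant under $\mathbf P$, this gives the two linear relations. The primal update says that $\mathbf x^{(k+1)}=\nabla f^*(\mathbf C^T(\boldsymbol\lambda^*+\mathbf g_k))$. Hence $\mathbf u_k$ is the gradient at $\mathbf g_k$ of

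$$\mathbf g\mapsto\rho f^*(\mathbf C^T(\boldsymbol\lambda^*+\mathbf g))-\rho\langle\mathbf{Cx}^*,\mathbf g\rangle .$$

On $\mathcal U$ this function lies in $\mathcal F(1/M,1/m)$ and has zero gradient at the origin. Let $\phi$ be its conjugate. Since $\langle\mathbf u_k,\mathbf g_k\rangle\ge0$, both $\|\mathbf u_k\|$ and $\|\mathbf g_k\|$ are at most $\|\mathbf e_k\|$. The Lipschitz continuity of $\nabla f^*$ now gives (5).

For the converse, take $f(\mathbf x)=\rho^{-1}\phi(\rho\mathbf{Cx})$, $\mathbf d=\mathbf 0$ and $\mathbf z^{(0)}=\mathbf e_0$. Then $f$ is separable and lies in $\mathcal F(\mu,\beta)$, and its errors obey (4). The solution of (4) is determined by $\mathbf e_0$, because $\mathbf I+\nabla\phi$ is injective. $\square$

**Definition IV.1.** *Worst-case rate: Fix a network and $\mu,\beta,\rho$. The exponent $\alpha_*$ is the supremum of all $\alpha$ for which some $K$ satisfies $\|\mathbf e_k\|\le Ke^{-\alpha k}\|\mathbf e_0\|$ for all instances, all $\mathbf z^{(0)}$ and all $k$. The worst-case factor is $\gamma_*=e^{-2\alpha_*}$.*

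By (5), our convergence guarantees also hold for the primal error. Our slow instances will be slow in $\mathbf u_k$, and hence in the primal error as well.

### C. Exponential Modes

Let $\mathbf W$ be the symmetric operator $-\Pi\mathbf P$ on $\mathcal U$. Since $\mathbf W^2=\Pi\,\Pi_{\mathbf P\mathcal U}$ on $\mathcal U$, the spectrum of $\mathbf W$ is contained in

$$\Sigma=\{\pm1\}\cup\{\pm\cos\vartheta:\vartheta\in\Theta\},$$

and it contains $c$ or $-c$. For real $w$ define

$$h_w(s)=\frac{\cosh s-w}{\sinh s}=\tanh\alpha+\frac{\cos\omega\operatorname{sech}\alpha-w}{\sinh s}.\tag{6}$$

For $\mathbf u$ in the complexification of $\mathcal U$, the sequence $e^{-sk}(\mathbf e,\mathbf u,\mathbf g)$ obeys the two linear relations in (4) if and only if

$$\mathbf e=2(\mathbf I-e^{-s}\mathbf P)^{-1}\mathbf u,\qquad\mathbf g=h_{\mathbf W}(s)\mathbf u .\tag{7}$$

The second formula follows from the first because $(\mathbf I-e^{-s}\mathbf P)^{-1}=(\mathbf I+e^{-s}\mathbf P)/(1-e^{-2s})$.

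## V. GENERAL CONVERGENCE RESULTS

### A. A Global Bound with an Explicit Constant

We first show that $\alpha_*>0$. The proof adds a cross term to the squared error, a familiar device for primal-dual dynamics [22].

**Lemma V.1.** *Let $\eta=(1/m+M/\sin^2\theta)^{-1}$. Every instance satisfies*

$$\|\mathbf e_k\|^2\le3\,(1-2\eta/3)^k\,\|\mathbf e_0\|^2.\tag{8}$$

*Proof.* Put $\mathbf J=(\mathbf P\Pi\mathbf P-\Pi)^\dagger$, so that $\mathbf{PJP}=-\mathbf J$. The space $\mathcal V$ is the orthogonal sum of $\mathcal U\cap\mathbf P\mathcal U$, where $\mathbf J$ vanishes, and of planes $\mathrm{span}\{\mathbf v,\mathbf{Pv}\}$. Here $\mathbf v$ runs through orthonormal eigenvectors of $\mathbf W$ with eigenvalues $\pm\cos\vartheta$, $\vartheta\in\Theta$. In a suitable orthonormal basis of such a plane, beginning with $\mathbf v$,

$$\mathbf J=\begin{bmatrix}-1&\cot\vartheta\\ \cot\vartheta&1\end{bmatrix}.$$

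Thus $\|\mathbf J\|\le1/\sin\theta$. Moreover, for $\mathbf g\in\mathcal U$ and $\mathbf n\in\mathcal V\cap\mathcal U^\perp$,

$$\langle\mathbf g+\mathbf n,\mathbf J(\mathbf g+\mathbf n)\rangle\ge\|\mathbf n\|^2-2\cot\theta\,\|\mathbf g\|\|\mathbf n\|-\|\mathbf g\|^2 .$$

Let $\mathcal L_k=\|\mathbf e_k\|^2+\eta\langle\mathbf e_k,\mathbf{Je}_k\rangle$. As $\eta\le\frac12\sin\theta$, we have $\frac12\|\mathbf e_k\|^2\le\mathcal L_k\le\frac32\|\mathbf e_k\|^2$. Write $\mathbf e_k=\mathbf u_k+\mathbf l$ with $\mathbf l=\mathbf g_k+\mathbf n$. Then $\mathbf{Pe}_{k+1}=\mathbf l-\mathbf u_k$, and

$$\begin{aligned}\mathcal L_k-\mathcal L_{k+1}&=4\langle\mathbf u_k,\mathbf g_k\rangle+2\eta\big(\langle\mathbf l,\mathbf{Jl}\rangle+\langle\mathbf u_k,\mathbf{Ju}_k\rangle\big)\\&\ge4\langle\mathbf u_k,\mathbf g_k\rangle+\eta\big(\|\mathbf n\|^2-(4\cot^2\theta+2)\|\mathbf g_k\|^2-2\|\mathbf u_k\|^2\big)\\&\ge\eta\|\mathbf e_k\|^2+4\langle\mathbf u_k,\mathbf g_k\rangle-4\eta\big(\|\mathbf u_k\|^2+\|\mathbf g_k\|^2/\sin^2\theta\big)\\&\ge\eta\|\mathbf e_k\|^2 .\end{aligned}$$

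The third line uses $\|\mathbf n\|^2\ge\|\mathbf e_k\|^2-2\|\mathbf u_k\|^2-2\|\mathbf g_k\|^2$, and the last uses $\phi\in\mathcal F(m,M)$. Hence $\mathcal L_{k+1}\le(1-2\eta/3)\mathcal L_k$. $\square$

### B. The Rate for Quadratic Costs

Let $\alpha_0$ be the largest $\alpha>0$ for which

$$\tanh\alpha\le m\qquad\text{and}\qquad M\le\bar M(\alpha):=\frac{\cosh\alpha-c}{\sinh\alpha}.\tag{9}$$

These inequalities imply $\kappa\tanh\alpha\le\bar M(\alpha)$, which is equivalent to

$$(\kappa-1)\sinh^2\alpha\le1-c\cosh\alpha .\tag{10}$$

In particular, $c\cosh\alpha<1$ and $\theta/\alpha\ge\sqrt{2(\kappa-1)}$. Since $\bar M'(\alpha)=(c\cosh\alpha-1)/\sinh^2\alpha$, the solutions of (9) form the interval $(0,\alpha_0]$, on which $\bar M$ is strictly decreasing.

Let $\alpha_{\rm opt}$ give equality in (10), and let $\rho_0$ be the step size at which $m=\tanh\alpha_{\rm opt}$. Explicitly,

$$\operatorname{sech}\alpha_{\rm opt}=\frac{c+\sqrt{c^2+4\kappa(\kappa-1)}}{2\kappa},\qquad\rho_0=\frac{\sqrt{\mu\beta}}{\sigma_{\max}\sigma_{\min}\sqrt{1-c\operatorname{sech}\alpha_{\rm opt}}}.\tag{11}$$

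We have $\alpha_0\le\alpha_{\rm opt}$, with equality only at $\rho_0$. At $\alpha_0$, the second inequality of (9) is tight if $\rho\le\rho_0$, and the first is tight if $\rho\ge\rho_0$. Solving these equations gives

$$\gamma_0:=e^{-2\alpha_0}=\begin{cases}\left(\dfrac{\cos\theta+\sqrt{M^2-\sin^2\theta}}{M+1}\right)^2,&\rho\le\rho_0,\\[3mm]\dfrac{1-m}{1+m},&\rho\ge\rho_0.\end{cases}\tag{12}$$

Equality in (10) can also be written as $\kappa\tanh^2\alpha=1-c\operatorname{sech}\alpha$. Therefore

$$\sqrt{\frac{1-c}\kappa}\le\tanh\alpha_{\rm opt}\le\alpha_{\rm opt}\le\sqrt{\frac{1-c}{\kappa-1}}.\tag{13}$$

**Lemma V.2.** *For quadratic costs, the linear map $\mathbf e_k\mapsto\mathbf e_{k+1}$ has spectral radius at most $e^{-\alpha_0}$. On a balanced network some quadratic instance attains this value, so that $\alpha_*\le\alpha_0$.*

*Proof.* The spectral radius is less than one by (8). Suppose that $e^{-s}$ is an eigenvalue with $0<\alpha<\alpha_0$. By (7), some unit vector satisfies $\mathbf{Hu}=h_{\mathbf W}(s)\mathbf u$, where $\mathbf H=\nabla^2\phi$ has its spectrum in $[m,M]$.

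If $\sin\omega\neq0$, then $\sinh s$ is not real. The real number $\mathbf u^H\mathbf{Hu}$ must then equal $\tanh\alpha$ by (6). This is impossible, as $\tanh\alpha<m$.

If $\sin\omega=0$, every eigenvalue of $h_{\mathbf W}(s)$ equals $\tanh(\alpha/2)<m$ or is at least $\bar M(\alpha)>M$. With $\bar h=(m+M)/2$, this gives the contradiction $\|(h_{\mathbf W}(s)-\bar h)\mathbf u\|>(M-m)/2\ge\|(\mathbf H-\bar h)\mathbf u\|$.

For attainment, take a real eigenvector $\mathbf v$ of $\mathbf W$ with eigenvalue $w=\pm c$. If $\rho\le\rho_0$, one of $\omega\in\{0,\pi\}$ gives $h_w(\alpha_0+\mathrm i\omega)=M$. If $\rho\ge\rho_0$, the choice $\cos\omega=w\cosh\alpha_0$ gives $h_w(\alpha_0+\mathrm i\omega)=m$. Take $\phi=\frac M2\|\cdot\|^2$ or $\phi=\frac m2\|\cdot\|^2$ accordingly. The real part of the mode (7) solves (4) with $\mathbf u_k=e^{-\alpha_0k}\cos(k\omega)\mathbf v$, and Lemma IV.1 applies. $\square$

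## VI. EXACT GEOMETRIC CONVERGENCE AND STEP SIZE SELECTION

### A. The Worst-Case Rate for Strongly Convex and Smooth Functions

Let $\Theta_i$ be the set of angles *seen by node $i$*. It consists of those $\vartheta\in\Theta$ for which $\mathbf W$ has an eigenvector with eigenvalue $\pm\cos\vartheta$ that is not orthogonal to $\mathcal U_i$. Define

$$S=\sum_{\vartheta\in\Theta}e^{-\pi\vartheta/(2\alpha_0)},\qquad S_i=\sum_{\vartheta\in\Theta_i}e^{-\pi\vartheta/(2\alpha_0)},\qquad\varepsilon=\min\Big\{\frac c2,\ 7e^{-(\kappa-1)/5}\Big\}.\tag{14}$$

**Theorem VI.1.** *There is an absolute constant $s_0>0$ such that the following hold for every network, every $\kappa>1$ and every $\rho>0$.*

*(i) We have $\tanh\alpha_*\ge\min\{\tanh\alpha_0,\ m/(1+\varepsilon)\}\ge(\tanh\alpha_0)/(1+\varepsilon)$. In particular, $\gamma_*\le\gamma_0$ if $\rho\le\rho_0/(1+\varepsilon)$.*

*(ii) If $S\le s_0$, then $\gamma_*\le\gamma_0$. This condition holds for all step sizes if $|\Theta|\le s_0e^{\pi\sqrt{(\kappa-1)/2}}$.*

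*(iii) If the network is balanced, then $\gamma_*\ge\gamma_0$. Hence $\gamma_*=\gamma_0$ whenever $\rho\le\rho_0/(1+\varepsilon)$ or $S\le s_0$.*

*(iv) If the network is balanced, $\rho\ge\rho_0$ and $S_i>\ln(128\cosh^2\alpha_0)$ for some node $i$, then $\gamma_*>\gamma_0$. This is witnessed by a single instance in which every cost except $f_i$ is quadratic.*

**Remark 1.** *For $\kappa\ge2$, (10) shows that $S_i\ge6$ suffices in (iv). If some node sees every angle, as in a vertex-transitive consensus network, then (ii) and (iv) are conditions on the same sum and differ only in an absolute constant.*

Part (iii) follows from Lemma V.2 together with (i) and (ii). The last sentences of (i) and (ii) follow from $m=(\rho_0/\rho)\tanh\alpha_{\rm opt}$ and $\theta/\alpha_0\ge\sqrt{2(\kappa-1)}$. For the remaining claims of (i) and (ii), we reduce convergence to a scalar inequality in frequency and construct multipliers that satisfy it. For (iv) we show that no multiplier exists and convert this fact into an instance.

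### B. A Frequency Condition

**Lemma VI.1.** *Let $\alpha=\alpha_*<\infty$, $m'<m$ and $M'>M$. Then no $Z\in\mathcal Z_\alpha$ satisfies*

$$F(\omega,w):=\operatorname{Re}\Big[Z(\omega)\big(h_w(s)-m'\big)\overline{\big(h_w(s)-M'\big)}\Big]\ge0\qquad\forall\,\omega\in\mathbb R,\ w\in\Sigma .\tag{15}$$

*Proof.* We show that (15) would yield an exponent larger than $\alpha_*$. The constants $K$ in this proof depend only on $\alpha,m,M,m',M'$.

Put $\mathbf p_k=\mathbf g_k-m'\mathbf u_k$ and $\mathbf q_k=M'\mathbf u_k-\mathbf g_k$. The function $\phi_1=\frac{M'}2\|\cdot\|^2-\phi$ lies in $\mathcal F(M'-M,M'-m)$, and $\mathbf q_k=\nabla\phi_1(\mathbf u_k)$. Hence $\|\mathbf q_k\|\ge(M'-M)\|\mathbf u_k\|$. Also, $\mathbf p_k$ is the gradient at $\mathbf q_k$ of $(M'-m')\phi_1^*-\frac12\|\cdot\|^2$. This function is strongly convex with modulus $\delta_0=(m-m')/(M'-m)>0$.

Truncate all sequences to $0\le k<T$. Lemma III.1, applied to $\mathbf q_k$ and $\mathbf p_k-\delta_0\mathbf q_k$, gives

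$$\int\operatorname{Re}[Z\hat{\mathbf q}^H\hat{\mathbf p}]\ge\delta_0(1-\operatorname{sech}\alpha)(M'-M)^2\int\|\hat{\mathbf u}\|^2 .$$

Transforming (4) gives $(e^{-s}-\mathbf P)\hat{\mathbf e}=-2\mathbf P\hat{\mathbf u}+e^{-s}(\mathbf e_0-e^{sT}\mathbf e_T)$. Writing $\mathcal E=\|\mathbf e_0\|+e^{\alpha T}\|\mathbf e_T\|$, we obtain

$$\hat{\mathbf e}=2(\mathbf I-e^{-s}\mathbf P)^{-1}\hat{\mathbf u}+\mathbf r,\qquad\hat{\mathbf g}=h_{\mathbf W}(s)\hat{\mathbf u}+\Pi\mathbf r,\qquad\|\mathbf r\|\le\frac{\mathcal E}{e^\alpha-1}.$$

Expand $\hat{\mathbf u}$ in eigenvectors of $\mathbf W$. Then (15) gives $\operatorname{Re}[Z\hat{\mathbf q}^H\hat{\mathbf p}]\le K(\mathcal E\|\hat{\mathbf u}\|+\mathcal E^2)$. Comparing with the lower bound yields $\int\|\hat{\mathbf u}\|^2\le K\mathcal E^2$, and so $\int\|\hat{\mathbf e}\|^2\le K\mathcal E^2$. By Parseval's identity there is $K>1$, fixed from now on, such that the numbers $v_k=e^{2\alpha k}\|\mathbf e_k\|^2$ satisfy

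$$\sum_{k<T}v_k\le K(v_0+v_T)\qquad\forall T\ge1.\tag{16}$$

Put $U_T=\sum_{k<T}v_k-Kv_0$. Then (16) says that $U_{T+1}\ge(1+1/K)U_T$. Because $\alpha=\alpha_*$, the sequence $(v_k)$ grows more slowly than every increasing exponential. Therefore no $U_T$ is positive, and $\sum_{k\ge0}v_k\le Kv_0$.

Restarting the iteration at time $k$ shows that the tails $R_k=\sum_{j\ge k}v_j$ obey $R_k\le K(R_k-R_{k+1})$. Thus $v_k\le K(1-1/K)^kv_0$ for every instance and every initial point. This contradicts the definition of $\alpha_*$. $\square$

### C. Multipliers with Prescribed Phase

Only the phase of $Z$ matters in (15), and we prescribe it through an auxiliary function. For an even, $\pi$-periodic, real function $G(\omega)=\sum_{j\in\mathbb Z}G_je^{2\mathrm ij\omega}$, put

$$\nu(G)=\sum_j|G_j|\sinh(2\alpha|j|).$$

We call $G$ a *window* if $G(0)=1$, $0\le G\le1$ on $\mathbb R$ and $\nu(G)<\frac12$. Write $\tau=\tanh\alpha$ and $\Lambda=\theta/\alpha$.

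**Lemma VI.2.** *For every window $G$ there is $Z\in\mathcal Z_\alpha$ with $Y/X=-\tau(1-G)\cot\omega$.*

*Proof.* Let $Y_0=-\tau(1-G)\cot\omega$. We have $1-G=\sum_jG_j(1-\cos2j\omega)$ and, for $j\ge1$,

$$(1-\cos2j\omega)\cot\omega=\sum_{l=1}^j\big(\sin2l\omega+\sin2(l-1)\omega\big),$$

$$\sum_{l=1}^j\big(\cosh2l\alpha+\cosh2(l-1)\alpha\big)=\frac{\sinh2j\alpha}\tau .$$

Hence $\mathrm iY_0=\sum_n\upsilon_ne^{\mathrm in\omega}$ for a real odd sequence with $\sum|\upsilon_n|e^{\pm\alpha n}\le\nu(G)<\frac12$.

Let $b=|\upsilon|+|\upsilon|*|\upsilon|+\cdots$. This sequence is even and nonnegative, and it satisfies $b=|\upsilon|+b*|\upsilon|$ and $\sum b_ne^{\pm\alpha n}<1$. The function $X_0=1-\sum b_ne^{\mathrm in\omega}$ is therefore real and positive. Moreover,

$$X_0(1+\mathrm iY_0)=1-\sum_na_ne^{\mathrm in\omega},\qquad a=b-\upsilon+b*\upsilon\ge0,$$

$$1-\sum a_ne^{\pm\alpha n}=\Big(1-\sum b_ne^{\pm\alpha n}\Big)\Big(1+\sum\upsilon_ne^{\pm\alpha n}\Big)>0 .$$

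In particular $a_0<1$, and $Z=X_0(1+\mathrm iY_0)/(1-a_0)$ has the required properties. $\square$

The constant $1$ is a window. For a second example, suppose that $\Lambda\ge5$. Then $\alpha^2<1/10$, and $n_0=\lfloor1/(10\alpha^2)\rfloor$ satisfies $\frac1{20}\le n_0\alpha^2\le\frac1{10}$. Put $\bar G=\cos^{2n_0}\omega$. Its coefficients form the distribution of a sum of $2n_0$ independent random signs. The Cauchy-Schwarz inequality gives

$$\nu(\bar G)\le\sqrt{\frac{\cosh^{2n_0}(2\alpha)-1}2}\le\sqrt{\frac{e^{0.4}-1}2}<0.496,\tag{17}$$

so $\bar G$ is a window.

We now evaluate (15) for these multipliers. Let $0<\alpha<\alpha_0$ and $0\le\epsilon\le\frac12$ satisfy $m':=(1+\epsilon)\tau<m$, and take $M'=\bar M(\alpha)>M$. Define

$$D=(M'-\tau)\sinh\alpha=\operatorname{sech}\alpha-c,\qquad D_0=\epsilon\tau\sinh\alpha,\qquad\Delta=D-D_0>0,$$

$$y=\cos\omega,\qquad t=(c+\Delta)y-w .$$

A pair $(\omega,w)\in[0,\pi/2]\times\Sigma$ is *critical* if $0<t<\Delta yG(\omega)$.

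**Lemma VI.3.** *Let $G$ be a window and let $Z$ be its multiplier.*

*(a) If $cG(\omega)\le2\epsilon\cosh\alpha$ at every critical pair, then (15) holds.*

*(b) Every critical pair has $0<w\le c$. If $\Lambda\ge5$ and $G\le\bar G$, it also satisfies $\bar G(\omega)\le e^{1.3}c^{2n_0}$.*

*Proof.* The ratio $F/X$ is unchanged by $\omega\mapsto-\omega$ and by $(\omega,w)\mapsto(\omega+\pi,-w)$. It therefore suffices to consider $\omega\in[0,\pi/2]$.

Let $t_0=y\operatorname{sech}\alpha-w=t+D_0y$. From (6) and $\sinh s=y\sinh\alpha+\mathrm i\cosh\alpha\sin\omega$ we obtain

$$|\sinh s|^2F=X\Big[t_0^2-(D+D_0)t_0y+DD_0\Big(1+\frac{\sin^2\omega}{\sinh^2\alpha}\Big)\Big]-\frac{Y\Delta t_0\sin\omega}\tau .$$

Substituting the value of $Y/X$, and then using $D_0+\Delta G\le D$, gives

$$\begin{aligned}\frac{|\sinh s|^2F}X&=t(t-\Delta yG)-D_0y^2(D_0+\Delta G)+DD_0\Big(1+\frac{\sin^2\omega}{\sinh^2\alpha}\Big)\\&\ge t(t-\Delta yG)+\epsilon D\cosh\alpha\sin^2\omega .\end{aligned}\tag{18}$$

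The right side can be negative only at a critical pair. At such a pair, $t>0$ and $c+\Delta<1$ exclude $w=1$, so $w\le c$. Consequently

$$0<\Delta yG-t\le c(1-y)-\Delta y(1-G).\tag{19}$$

It follows that $c>0$ and $0<y<1$, and $t<\Delta y$ gives $w>cy>0$. Furthermore,

$$t(\Delta yG-t)\le\Delta yG\,c(1-y)\le\tfrac12cDG\sin^2\omega .$$

With (18), this proves (a).

If $G\le\bar G$, then (19) and Bernoulli's inequality give $1/y>1+(1-\bar G)\Delta/c\ge(1+\Delta/c)^{1-\bar G}$. Hence

$$2n_0\ln\Big(1+\frac\Delta c\Big)\le\frac{\ln(1/\bar G)}{1-\bar G}\le1+\ln(1/\bar G),$$

that is, $\bar G\le e\,c^{2n_0}(c+\Delta)^{-2n_0}$. For $\alpha^2\le1/10$ and $\epsilon\le\frac12$ we have $c+\Delta=(1-\epsilon\sinh^2\alpha)\operatorname{sech}\alpha\ge e^{-3\alpha^2/2}$. As $3n_0\alpha^2\le0.3$, this proves (b). $\square$

### D. A Bound for All Networks

*Proof of Theorem VI.1(i).* We may assume that $\alpha:=\alpha_*<\alpha_0$. By Lemma V.1, $\alpha>0$. We claim that

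$$m\le\Big(1+\min\Big\{\frac c{2\cosh\alpha},\ 7e^{-\Lambda^2/10}\Big\}\Big)\tanh\alpha .\tag{20}$$

Let $\epsilon$ be the minimum in (20), and suppose that $(1+\epsilon)\tau<m$. If $\epsilon=c/(2\cosh\alpha)$, the window $G=1$ meets the condition of Lemma VI.3(a).

Otherwise $\epsilon=7e^{-\Lambda^2/10}<\frac12$, so $\Lambda\ge5$, and we take $G=\bar G$. Since $c\le e^{-\theta^2/2}$, Lemma VI.3(b) shows that at every critical pair

$$\tfrac12c\bar G\le\tfrac12e^{1.3}c^{2n_0+1}\le\tfrac12e^{1.3+\pi^2/8}e^{-\Lambda^2/10}\le\epsilon .$$

In both cases (15) holds, contrary to Lemma VI.1. This proves (20). Because $\Lambda^2\ge2(\kappa-1)$, it implies $\tanh\alpha_*\ge m/(1+\varepsilon)$. $\square$

### E. Exactness Under the Spectral Condition

To reach $\alpha_0$ we must take $\epsilon=0$ and remove every critical pair. We do so by giving the window a zero at each resonance of the network.

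*Proof of Theorem VI.1(ii).* Suppose that $S\le s_0$ and $\alpha:=\alpha_*<\alpha_0$. We require $s_0\le e^{-5\pi}$, so that $\Lambda\ge10$. All constants $K$ in this proof are absolute.

*Step 1: the resonances.* For $\vartheta\in\Theta$, define $\omega_\vartheta\in(0,\vartheta]$ by $\cos\omega_\vartheta=\cos\vartheta\cosh\alpha$. For $\vartheta<\pi/2$,

$$\tfrac12(\vartheta^2-\omega_\vartheta^2)\le\int_{\omega_\vartheta}^\vartheta\tan x\,dx=\ln\cosh\alpha\le\tfrac12\alpha^2 .$$

Thus $\omega_\vartheta\ge\vartheta-\alpha$. This also holds for $\vartheta=\pi/2$, where $\omega_\vartheta=\vartheta$.

*Step 2: a periodic map into a half-plane.* Let

$$\zeta(\omega)=\arcsin\frac{\sin\omega}{\cosh2\alpha},\qquad\Phi(\omega)=\cosh\frac{\pi\zeta(\omega)}{2\alpha}-1 .$$

Both functions are analytic for $|\operatorname{Im}\omega|<2\alpha$. The function $\Phi$ is even, $\pi$-periodic and nonnegative on $\mathbb R$, with $\Phi(0)=0$. We have

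$$\zeta'(\omega)^2=\frac{\cos^2\omega}{(\cos\omega+\mathrm i\sinh2\alpha)(\cos\omega-\mathrm i\sinh2\alpha)}.$$

For $|\operatorname{Im}\omega|\le\alpha$, we have $|\operatorname{Im}\cos\omega|\le\sinh\alpha\le\frac12\sinh2\alpha$, and hence $|\zeta'|\le1$. On this strip it follows that $|\zeta|\le|\omega|$ and $|\operatorname{Im}\zeta|\le\alpha$. Therefore

$$\operatorname{Re}\Phi\ge-1,\qquad\max\{|\Phi|,\alpha|\Phi'|\}\le e^{\pi|\omega|/(2\alpha)}.\tag{21}$$

On $[0,\pi/2]$, both $\zeta$ and $\omega-\zeta$ are increasing, and $\omega-\zeta\le\arccos(\operatorname{sech}2\alpha)\le2\alpha$. Step 1 and $\Lambda\ge10$ then give

$$\Phi_\vartheta:=\Phi(\omega_\vartheta)\ge\tfrac14e^{\pi(\vartheta-3\alpha)/(2\alpha)}\ge2,\qquad\xi:=\sum_{\vartheta\in\Theta}\frac1{\Phi_\vartheta}\le4e^{3\pi/2}s_0\le1 .$$

*Step 3: the window.* Define

$$B(z)=\prod_{\vartheta\in\Theta}\Big(\frac{\Phi_\vartheta-z}{\Phi_\vartheta+z}\Big)^2,\qquad G(\omega)=\bar G(\omega)B(\Phi(\omega)).$$

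Then $G(0)=1$ and $0\le G\le\bar G$ on $\mathbb R$. For $\operatorname{Re}z\ge-1$, each fraction has modulus at most $(\Phi_\vartheta+1)/(\Phi_\vartheta-1)\le1+4/\Phi_\vartheta$. Its derivative has modulus at most $8/\Phi_\vartheta$. Hence $|B'|\le16\xi e^{8\xi}\le K\xi$ on this half-plane.

Let $R=G-\bar G=\sum_jR_je^{2\mathrm ij\omega}$, and take $\omega=\alpha(x-\mathrm i)$ with $x$ real and $|\alpha x|\le\pi/2$. There

$$|\cos\omega|^2=1+\sinh^2\alpha-\sin^2\alpha x\le\exp\big(\sinh^2\alpha-4\alpha^2x^2/\pi^2\big).$$

So $|\cos\omega|^{2n_0}$ and $|\cos\omega|^{2n_0-1}$ are at most $2e^{-x^2/100}$. We also have $|\sin\omega|\le2\alpha(1+|x|)$. Combining these estimates with (21) and the bound on $B'$ yields

$$|R|+\alpha|R'|\le K\xi(1+|x|)e^{\pi|x|/2-x^2/100}.$$

The right side is square integrable in $x$. Parseval's identity on the line $\operatorname{Im}\omega=-\alpha$ therefore gives

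$$\sum_j|R_j|^2e^{4\alpha j}(1+4\alpha^2j^2)\le K\xi^2\alpha .$$

Now $R_{-j}=R_j$ and $\sum_{j\ge1}(1+4\alpha^2j^2)^{-1}\le\pi/(4\alpha)$. By the Cauchy-Schwarz inequality, $\nu(R)\le\sum_{j\ge1}|R_j|e^{2\alpha j}\le K\xi$. Choose the absolute constant $s_0$ so small that $K\xi<0.004$. Then $G$ is a window by (17).

*Step 4: no pair is critical.* Take $\epsilon=0$, which is allowed because $\tau<m$. Suppose that $(\omega,w)$ is critical. By Lemma VI.3(b), $w=\cos\vartheta$ for some $\vartheta\in\Theta$, and

$$\bar G(\omega)\le e^{1.3+\pi^2/4}e^{-\Lambda^2/10}\le44e^{-\Lambda^2/10}.$$

Since $t\cosh\alpha=\cos\omega-\cos\omega_\vartheta$ is positive, $\omega<\omega_\vartheta$. Using $\sin x\ge2x/\pi$ and $\omega_\vartheta\ge0.9\,\theta$, we find

$$t\cosh\alpha\ge\frac{\omega_\vartheta^2-\omega^2}\pi\ge\frac\theta4(\omega_\vartheta-\omega).$$

On $[0,\omega_\vartheta]$ we have $0\le\Phi'\le\frac\pi{2\alpha}(\Phi_\vartheta+1)$. Consequently

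$$B(\Phi(\omega))\le\frac{\Phi_\vartheta-\Phi(\omega)}{\Phi_\vartheta}\le\frac{3(\omega_\vartheta-\omega)}\alpha .$$

Finally, $\Delta\cosh\alpha=1-c\cosh\alpha\le\theta^2/2$. The inequality $t<\Delta yG$ thus forces $1<264\,\Lambda e^{-\Lambda^2/10}$, which is false for $\Lambda\ge10$.

There are no critical pairs, so (15) holds by Lemma VI.3(a). This contradicts Lemma VI.1. $\square$

### F. Failure of the Quadratic Rate

In this subsection the network is balanced and $\rho\ge\rho_0$, so that $m=\tanh\alpha_0$. Choose a unit vector $\mathbf v\in\mathcal U_i$ whose component $\mathbf v_w$ is nonzero in every eigenspace of $\mathbf W$ that is not orthogonal to $\mathcal U_i$. Such a vector exists, since only finitely many proper subspaces are excluded. Put

$$Q(s)=(M-m)\,\mathbf v^T\big(h_{\mathbf W}(s)-m\big)^{-1}\mathbf v-1 .$$

The equation $h_w(s)=m$ reads $\cosh(s-\alpha_0)=w\cosh\alpha_0$. For $w\in\Sigma$, its solutions have real part $0$, $\alpha_0$ or $2\alpha_0$. Hence $Q$ is defined for $0<\alpha<\alpha_0$.

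The next lemma applies the spiral construction, used for Nesterov's method in [12], to one node of a network.

**Lemma VI.4.** *Let $0<\alpha<\alpha_0$, and suppose that no $Z\in\mathcal Z_\alpha$ satisfies*

$$\operatorname{Re}\big[Z(\omega)\overline{Q(\alpha+\mathrm i\omega)}\big]\le0\qquad\forall\omega\in\mathbb R.\tag{22}$$

*Then some instance, with every cost except $f_i$ quadratic, has a trajectory with $\|\mathbf u_k\|=e^{-\alpha k}\|\mathbf u_0\|>0$ for all $k$.*

*Proof.* By compactness of $\mathcal Z_\alpha$, (22) is already infeasible on finitely many frequencies $\omega_1,\dots,\omega_L$. Write $s_l=\alpha+\mathrm i\omega_l$ and $Q_l=Q(s_l)$. The vectors $(\operatorname{Re}[Z(\omega_l)\bar Q_l])_l$ form a compact convex set disjoint from the nonpositive orthant. Separation gives weights $\chi_l\ge0$, not all zero, with $\sum_l\chi_l\operatorname{Re}[Z(\omega_l)\bar Q_l]\ge0$ for all $Z\in\mathcal Z_\alpha$.

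Put $\Gamma_n=\sum_l\chi_l\operatorname{Re}[e^{\mathrm in\omega_l}\bar Q_l]$. Then $\sum_{n\ne0}a_n\Gamma_n\le\Gamma_0$ for all finitely supported $a\ge0$ with $\sum a_ne^{\pm\alpha n}\le1$. These two constraints are strictly feasible at $a=0$. Lagrange duality therefore provides $A_1,A_2\ge0$ with $A_1+A_2\le\Gamma_0$ and

$$\Gamma_n\le A_1e^{\alpha n}+A_2e^{-\alpha n}\qquad\forall n\neq0 .$$

Increase $A_1$ until $A_1+A_2=\Gamma_0$.

In $\mathbb C^L\cong\mathbb R^{2L}$, define $\mathbf p_k=(\sqrt{\chi_l}\,e^{-s_lk})_l$ and $\mathbf q_k=(\sqrt{\chi_l}\,Q_le^{-s_lk})_l$. Their real inner products satisfy

$$\langle\mathbf p_k,\mathbf q_j\rangle=e^{-\alpha(k+j)}\Gamma_{j-k}\le A_1e^{-2\alpha k}+A_2e^{-2\alpha j},$$

with equality for $j=k$. Hence the finite convex function

$$\varphi(\mathbf q)=\max\Big\{0,\ \sup_{k\ge0}\big(\langle\mathbf p_k,\mathbf q\rangle-A_1e^{-2\alpha k}\big)\Big\}$$

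has $\mathbf p_k\in\partial\varphi(\mathbf q_k)$ and $\mathbf 0\in\partial\varphi(\mathbf 0)$. Rescaling its Moreau envelope gives $\psi\in\mathcal F(0,M-m)$ with

$$\nabla\psi(\mathbf 0)=\mathbf 0,\qquad\nabla\psi\Big(\frac{\mathbf p_k+\mathbf q_k}{M-m}\Big)=\mathbf p_k .$$

Take $r=2L$, and regard the elements of $\mathcal U\otimes\mathbb R^r$ as matrices with $L$ complex columns. The function $\phi(\mathbf u)=\frac m2\|\mathbf u\|^2+\psi(\mathbf u^T\mathbf v)$ lies in $\mathcal F(m,M)$. It is separable over the nodes and quadratic at every node except $i$.

Let column $l$ of $\mathbf u_k$ be $\sqrt{\chi_l}\,e^{-s_lk}(h_{\mathbf W}(s_l)-m)^{-1}\mathbf v$, and define $\mathbf e_k$ and $\mathbf g_k$ columnwise by (7). Then $\mathbf u_k^T\mathbf v=(\mathbf p_k+\mathbf q_k)/(M-m)$, and

$$\mathbf g_k=m\mathbf u_k+\mathbf v\mathbf p_k^T=\nabla\phi(\mathbf u_k).$$

So (4) holds, and Lemma IV.1 supplies the instance. $\square$

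As $\alpha\uparrow\alpha_0$, (22) forces a certain analytic function to vanish at every resonance seen by node $i$. The following lemma limits the zeros of that function.

**Lemma VI.5.** *Let $Z\in\mathcal Z_\alpha$ and $\omega_0\in\{0,\pi\}$. Suppose that $\Psi(\omega)=\operatorname{Re}[Z(\omega)\sinh(\alpha-\mathrm i\omega)]$ vanishes at finitely many distinct real points $\omega_0+\alpha x_l$. Then*

$$\sum_le^{-\pi|x_l|/2}\le\tfrac12\ln(128\cosh^2\alpha).$$

*Proof.* The definition of $\mathcal Z_\alpha$ gives

$$Z(0)\ge\sum a_n(\cosh\alpha n-1)+\Big|\sum a_n\sinh\alpha n\Big|,\qquad Z(\pi)=Z(0)+2\sum_{n\text{ odd}}a_n .$$

Together with $|\sinh t|\le(\cosh t-1)+1$ for the odd terms, these imply $|\sum a_ne^{\mathrm in\omega_0}\sinh\alpha n|\le2Z(\omega_0)$.

For real $t$ and $|\operatorname{Im}x|\le1$, comparing second derivatives in $t$ shows that

$$|e^{\mathrm ixt}-1-\mathrm ix\sinh t|\le(2|x|^2+|x|)(\cosh t-1).$$

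Taking $t=\alpha n$ and summing gives

$$|Z(\omega_0+\alpha x)|\le(1+3|x|+2|x|^2)Z(\omega_0)\le2(1+|x|)^2Z(\omega_0).$$

Extend $\Psi$ by the formula $\frac12[Z(\omega)\sinh(\alpha-\mathrm i\omega)+Z(-\omega)\sinh(\alpha+\mathrm i\omega)]$, and note that $|\Psi(\omega_0)|=Z(\omega_0)\sinh\alpha>0$. On $|\operatorname{Im}x|\le1$ we have

$$|\sinh(\alpha\pm\mathrm i\alpha x)|\le(1+|x|)\sinh\alpha\cosh^2\alpha,\qquad1+|x|\le2|x+2\mathrm i| .$$

Therefore

$$\tilde\Psi(x)=\frac{\Psi(\omega_0+\alpha x)}{\Psi(\omega_0)(x+2\mathrm i)^3}$$

is analytic in the open strip, continuous on its closure and bounded by $16\cosh^2\alpha$. It satisfies $|\tilde\Psi(0)|=\frac18$.

Each factor $\tanh(\pi(x-x_l)/4)$ has modulus one on the boundary of the strip and tends to $\pm1$ at its ends. Its only zero in the strip is a simple zero at $x_l$. Divide $\tilde\Psi$ by these factors and apply the maximum principle for bounded analytic functions on a strip. This gives

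$$\frac18\le16\cosh^2\alpha\prod_l\tanh\frac{\pi|x_l|}4\le16\cosh^2\alpha\,\exp\Big(-2\sum_le^{-\pi|x_l|/2}\Big).\qquad\square$$

*Proof of Theorem VI.1(iv).* By Lemma VI.4 it suffices to show that (22) is infeasible for some $\alpha<\alpha_0$. Suppose instead that it has a solution for each member of a sequence $\alpha_j\uparrow\alpha_0$.

Along a subsequence, the coefficients of these multipliers converge. They are dominated by $e^{-\alpha_1|n|}$, so the multipliers converge uniformly on $\mathbb R$. By Fatou's lemma the limit $Z$ lies in $\mathcal Z_{\alpha_0}$. Passing to the limit in (22) and using (6), we obtain

$$(M-m)\,\Psi(\omega)\sum_w\frac{\|\mathbf v_w\|^2}{\cos\omega\operatorname{sech}\alpha_0-w}\le X(\omega)$$

away from the poles, where $\Psi$ is formed with $\alpha=\alpha_0$.

Each $\vartheta\in\Theta_i$ produces a simple pole in $(0,\pi)$, at distance $\arccos(\cos\vartheta\cosh\alpha_0)\le\vartheta$ from $0$ or from $\pi$. Distinct angles produce distinct poles. The sum tends to $+\infty$ on one side of a pole and to $-\infty$ on the other, so $\Psi$ must vanish there. Applying Lemma VI.5 at both $0$ and $\pi$ gives $S_i\le\ln(128\cosh^2\alpha_0)$, contrary to the hypothesis. $\square$

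### G. Step Size Selection and Comparison with the Earlier Bound

Let $M_1=\max\{M,1/m\}$ and $\delta=(M_1-1)/(M_1+1)$. The factor in Eq. (32) of [1], and the step size that minimises it, are

$$\gamma_S=\bigg(\frac{(1-\delta)c}2+\sqrt{\frac{(1-\delta)^2c^2}4+\delta}\bigg)^2,\qquad\rho_S=\frac{\sqrt{\mu\beta}}{\sigma_{\max}\sigma_{\min}}.$$

Equivalently, $\gamma_S=e^{-2\alpha_S}$ with $\bar M(\alpha_S)=M_1$. Note that $mM=(\rho_S/\rho)^2$.

**Corollary VI.1.** *On every network $\gamma_*\le\gamma_S$, and the inequality is strict if $\rho>\rho_S$ and $\theta<\pi/2$. On a balanced network $\gamma_*=\gamma_S$ for $\rho\le\rho_S$.*

*Proof.* We have $\tanh\alpha_S=(1-c\operatorname{sech}\alpha_S)/M_1\le m$ and $M\le\bar M(\alpha_S)$, so $\alpha_S\le\alpha_0$. If $\rho\le\rho_S$, then $M=M_1$ and $\alpha_S=\alpha_0$. If $\rho>\rho_S$ and $c>0$, both inequalities are strict and $\alpha_S<\alpha_0$. This proves the first assertion when $\alpha_*\ge\alpha_0$.

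If $\alpha_*<\alpha_0$, then (20) forces $c>0$ and gives

$$m<\frac{\tanh\alpha_*}{1-c\operatorname{sech}\alpha_*}=\frac1{\bar M(\alpha_*)}.$$

Hence $\bar M(\alpha_*)<M_1$, so $\alpha_*>\alpha_S$. The last assertion now follows from Lemma V.2. $\square$

At $\rho_S$ we have $\sqrt\kappa\sinh\alpha_S=\cosh\alpha_S-c\le\sinh\alpha_S+1-c$. The best exponent guaranteed in [1] is thus at most $(1-c)/(\sqrt\kappa-1)$. By Corollary VI.1, a better guarantee requires a larger step size.

**Corollary VI.2.** *On every network, the step size $\rho_0$ of (11) gives*

$$\|\mathbf x^{(k+1)}-\mathbf x^*\|^2\le\frac{3\sigma_{\max}^2}{\mu^2}\Big(1-\frac13\sqrt{\frac{1-c}\kappa}\Big)^k\|\mathbf e_0\|^2,\qquad\alpha_*\ge\frac1{1+\varepsilon}\sqrt{\frac{1-c}\kappa}.$$

*On a balanced network, no step size gives $\alpha_*>\sqrt{(1-c)/(\kappa-1)}$. If in addition $S\le s_0$ at $\rho_0$, then $\rho_0$ is the unique optimal step size and its exponent is exactly $\alpha_{\rm opt}$.*

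*Proof.* At $\rho_0$ we have $mM=1-c\operatorname{sech}\alpha_{\rm opt}\le\sin^2\theta$, so $\eta\ge m/2$. The first bound follows from (5), (8) and (13). The other claims follow from Theorem VI.1, (13) and the fact that $\alpha_0=\alpha_{\rm opt}$ only at $\rho_0$. $\square$

**Remark 2.** *Algorithm 4 of [1] supplies $\mu$, $\beta$, $\sigma_{\max}$ and $\sigma_{\min}$ to all nodes. The step size $\rho_0$ also requires $\theta$. Any positive lower bound can be used in its place in Lemma V.1 and Theorem VI.1(i), since their proofs need only that the spectrum of $\mathbf W$ lies in $[-c,c]\cup\{\pm1\}$.*

## VII. CONSENSUS NETWORKS

### A. A Sharp Threshold in the Number of Nodes

A balanced consensus network is given, up to scale, by a symmetric stochastic $N\times N$ matrix $\mathsf W$ with zero diagonal and connected graph. Its constraints are $\sqrt{\mathsf W_{ij}}(\mathbf x_i-\mathbf x_j)=\mathbf 0$. Unweighted regular graphs are examples. For $r=1$ we have $\mathbf C^T\mathbf C=\mathbf I$ and $-\mathbf C^T\mathbf{PC}=\mathsf W$, so $\mathsf W$ represents the operator $\mathbf W$.

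**Corollary VII.1.** *There is an absolute constant $K_0$ with the following properties.*

*(i) If $\sqrt\kappa\ge\frac{\sqrt2}\pi\ln N+K_0$, then $\gamma_*=\gamma_0$ for every step size on every balanced consensus network with $N$ nodes.*

*(ii) If $N$ is even, $\kappa\ge2$ and $\sqrt\kappa\le\frac{\sqrt2}\pi\ln N-K_0$, then some balanced consensus network with $N$ nodes has $\gamma_*>\gamma_0$ at $\rho=\rho_0$.*

*Proof.* Part (i) follows from Theorem VI.1, since $|\Theta|\le N$ and $\sqrt{\kappa-1}\ge\sqrt\kappa-1$.

For (ii), let $\mathbf L$ be the Laplacian of a star on $N/2$ nodes with distinct edge weights in $[a,a(1+1/\kappa)]$. An eigenvector that vanishes at the centre can be nonzero on at most one leaf, and the equation at the centre then makes it zero. Hence all eigenvalues are simple, and no eigenvector vanishes at the centre. By interlacing with the diagonal block of the leaves, all nonzero eigenvalues are at least $a$, and at least $N/2-2$ of them are at most $a(1+1/\kappa)$.

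For small $a>0$, the matrix

$$\mathsf W=\begin{bmatrix}\mathbf 0&\mathbf I-\mathbf L\\ \mathbf I-\mathbf L&\mathbf 0\end{bmatrix}$$

defines a balanced consensus network. Its angles are $\arccos(1-\lambda)$ for the nonzero eigenvalues $\lambda$ of $\mathbf L$, and a copy $i$ of the centre sees all of them.

At $\rho_0$, (13) gives $\alpha_0\ge\sqrt{a/\kappa}$. As $a\to0$, at least $N/2-2$ of the angles satisfy $\vartheta/\alpha_0\le\sqrt{2\kappa+2}+o(1)\le\sqrt{2\kappa}+1$. For small $a$ we therefore have

$$S_i\ge(N/2-2)\,e^{-\pi\sqrt{\kappa/2}-\pi/2}.$$

This exceeds $6$ when $K_0$ is large enough, and Theorem VI.1(iv) applies. $\square$

### B. Rings

On a ring every angle is an integer multiple of $\theta$, so

$$S\le\big(e^{\pi\sqrt{(\kappa-1)/2}}-1\big)^{-1}.$$

Formula (12) is thus exact for all ring sizes and all step sizes once $\kappa$ exceeds an absolute constant. For even $N$ we have $\theta=2\pi/N$. Replacing $\rho_S$ by $\rho_0$ then reduces the worst-case number of iterations per digit of accuracy from order $N^2\sqrt\kappa$ to order $N\sqrt\kappa$.

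For example, let $N=1000$ and $\kappa=100$. The exact exponent at $\rho_S$ is about $1.97\times10^{-6}$. At $\rho_0$, Theorem VI.1(i) and (iii) apply with $\varepsilon<2\times10^{-8}$ and give an exponent of about $4.45\times10^{-4}$. This is more than 220 times larger.

## VIII. CONCLUSIONS

We have shown that (12) is the exact worst-case factor of PDMM for strongly convex and smooth costs on balanced networks under a spectral condition, and that a condition of this kind is necessary. For consensus, it holds at all step sizes above the sharp threshold $\kappa\sim(2/\pi^2)\ln^2N$. On all networks, the step size (11) gives an exponent of at least $(1+\varepsilon)^{-1}\sqrt{(1-\cos\theta)/\kappa}$ without any change to the iteration.

Three limitations remain. The constant $s_0$ has not been optimised, and the proof makes it small. When $S>s_0$ and $\rho>\rho_0/(1+\varepsilon)$, Theorem VI.1 locates $\tanh\alpha_*$ only to within the factor $1+\varepsilon$. On an unbalanced network our guarantees hold, but they need not be attained on that particular network.
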